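# Sharp Error Bounds for the Distribution of Wishart Eigenvalues under Block-wise Dispersion of Population Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheena and Takemura proved that, when two blocks of population eigenvalues become infinitely dispersed, the normalized eigenvalues of a Wishart matrix converge in distribution to those of two independent smaller Wishart matrices. Their dimension and degrees of freedom are fixed. We bound the total variation error of this approximation from above and below, with absolute constants. Whenever the blocks are separated by a fixed ratio, the bounds match for all dimensions, block sizes and spectra within the blocks, including singular Wishart matrices. The only exception is a logarithmic factor when one degree of freedom remains for the second block. This gives a necessary and sufficient condition for the approximation to be valid, and finite-sample guarantees for the intervals and tests based on it.

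## 1 Introduction

Consider a Wishart matrix $S\sim W_p(n,\Sigma)$ with eigenvalues $l_1\ge\dots\ge l_p\ge0$, and write $\lambda_1\ge\dots\ge\lambda_p>0$ for the eigenvalues of $\Sigma$. Split the latter into $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\Lambda_2=\operatorname{diag}(\lambda_{m+1},\dots,\lambda_p)$. We ask how well $(l_1,\dots,l_p)$ is approximated by the spectra of independent matrices
$$W_m(n,\Lambda_1)\quad\text{and}\quad W_{p-m}(n-m,\Lambda_2).\tag{1}$$
Theorem 1 of Sheena and Takemura (2007c) justifies (1) as a weak limit when $\Lambda_1=\alpha\Xi_1$, $\Lambda_2=\beta\Xi_2$ and $\beta/\alpha\to0$, with $n\ge p$, $\Xi_1$ and $\Xi_2$ fixed.

This kind of asymptotics originates in Takemura and Sheena (2005), where all blocks have size one. Sheena and Takemura (2007a) gave an asymptotic expansion for that case, and Sheena and Takemura (2007b) treated general blocks together with eigenvectors. Later extensions concern beta-Wishart matrices (Nasuda, Shimizu and Hashiguchi (2022)) and singular matrices (Shimizu and Hashiguchi (2023)). These are results for fixed $n$ and $p$.

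In growing dimension, limit laws for divergent spiked eigenvalues were obtained by Jung and Marron (2009), Wang and Fan (2017) and Cai, Han and Pan (2020). Zhang et al. (2022) proved asymptotic independence of spiked eigenvalues and linear spectral statistics. Dinh, Le and Ho (2026) gave a finite-sample reduction to a leading block of bounded size. These papers allow non-normal data and, in several cases, weaker spikes than (1) can accommodate. They describe the leading eigenvalues or particular statistics of the others, rather than the joint law of the whole spectrum.

We determine the order of the error for that joint law. If, say, $\lambda_{m+1}/\lambda_m\le0.99$ and $n-m\ge2$, the total variation error of (1) is within absolute constant factors of $\min(1,\Delta)$, where
$$\Delta=\frac{\operatorname{tr}\Lambda_2\sqrt{\operatorname{tr}\Lambda_1^{-2}}+\operatorname{tr}\Lambda_1^{-1}\sqrt{\operatorname{tr}\Lambda_2^{2}}}{\sqrt{n-m}}+\frac{\operatorname{tr}\Lambda_1^{-1}\operatorname{tr}\Lambda_2}{n-m}.\tag{2}$$
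Nothing else is assumed: $p$ may exceed $n$, $m$ may be close to $n$, and the blocks may be arbitrarily ill-conditioned. We also treat closing gaps. To our knowledge, neither such a uniform bound nor a matching lower bound was previously available.

Section 2 states and proves the main theorem. The proof starts from an exact likelihood ratio between two block decompositions of $S$. Section 3 applies the theorem to interval estimation (Section 3.1) and testing (Section 3.2).

## 2 Approximate Distribution of Sample Eigenvalues

### 2.1 Notation and Main Theorem

We may take $\Sigma=\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$. Let $1\le m<\min(n,p)$ and $\lambda_m>\lambda_{m+1}$. Put
$$q=p-m,\quad \nu=n-m,\quad \rho=\lambda_{m+1}/\lambda_m,\quad \delta=1-\rho,\quad \delta_*=1-\lambda_p/\lambda_1,$$
$$u_k=\operatorname{tr}\Lambda_1^{-k},\quad v_k=\operatorname{tr}\Lambda_2^k,\quad \tau=u_1v_1,\quad w=\sqrt{u_2}/\nu+u_1/\nu^{3/2}.$$
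Then
$$\Delta=\sqrt\nu\,v_1w+u_1\sqrt{v_2/\nu},\qquad \max(\tau/\nu,\ \rho/\sqrt\nu)\le\Delta\le3\tau/\sqrt\nu.\tag{3}$$

Indices satisfy $i\le m<j$. We write $\|\cdot\|_k$ for the Schatten norms, $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm, and $\operatorname{etr}=\exp\operatorname{tr}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants. The standard matrix inequalities we use are in Bhatia (1997).

Let $P$ be the law of $(l_1,\dots,l_p)$. Let $Q=Q_1\otimes Q_2$ be the law of the two ordered spectra in (1), and let $\mathrm{TV}(P,Q)=\sup_F|P(F)-Q(F)|$.

**Theorem 1.** *For all $n,p,m,\Sigma$ as above,*
$$\mathrm{TV}(P,Q)\gtrsim\min(1,\Delta/\delta_*),$$
*and*
$$\mathrm{TV}(P,Q)\lesssim\begin{cases}\Delta/\delta,&\nu\ge2,\\ \Delta\log(2+1/\Delta),&\nu=1.\end{cases}$$
*In particular, along any sequence of $(n,p,m,\Sigma)$ with $\rho$ bounded away from one, $\mathrm{TV}(P,Q)\to0$ if and only if $\Delta\to0$.*

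Dividing the blocks by $\alpha$ and $\beta$ does not change total variation. Hence Theorem 1 contains the theorem of Sheena and Takemura (2007c), and shows that its exact rate is $\beta/\alpha$ when $\nu\ge2$.

For spectra with two levels we have $\delta=\delta_*$, so the bounds match however small the gap is.

**Corollary 1.** *If $\Lambda_1=\alpha I_m$, $\Lambda_2=\beta I_q$, $\alpha>\beta$ and $\nu\ge2$, then*
$$\mathrm{TV}(P,Q)\asymp\min\Big\{1,\ \frac{\beta}{\alpha-\beta}\Big(\sqrt{\frac{mqp}{\nu}}+\frac{mq}{\nu}\Big)\Big\}.$$

For example, if $p\asymp n$ and $m\le\min(n,p)/2$, then (1) is valid exactly when $\alpha/\beta\gg\sqrt{mn}$. The corollary also shows that the power of $\delta$ in Theorem 1 is optimal. We do not determine the exact order when $\delta/\delta_*\to0$.

Splitting off one block at a time and using the triangle inequality gives a multi-block version.

**Corollary 2.** *Let $0=m_0<\dots<m_k=p$, with $n-m_{k-1}\ge2$ and $\delta_s=1-\lambda_{m_s+1}/\lambda_{m_s}>0$ for $1\le s<k$. Let $\Lambda_{(s)}$ be the $s$th diagonal block of $\Lambda$. Define $\Delta_s$ by (2), with $\Lambda_{(s)}$, $\operatorname{diag}(\Lambda_{(s+1)},\dots,\Lambda_{(k)})$ and $n-m_s$ in place of $\Lambda_1$, $\Lambda_2$ and $n-m$. Then the distance from $P$ to the law of the spectra of independent $W_{m_s-m_{s-1}}(n-m_{s-1},\Lambda_{(s)})$, $1\le s\le k$, is $\lesssim\sum_{s<k}\Delta_s/\delta_s$.*

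### 2.2 Two Decompositions of the Wishart Matrix

Partition $S$ conformably with $\Lambda$, and put
$$H=S_{11}^{-1},\quad B_0=HS_{12},\quad C_0=S_{22}-S_{21}HS_{12},\quad K_0=S_{11}^{1/2}B_0.$$
The matrices $S_{11}\sim W_m(n,\Lambda_1)$, $C_0\sim W_q(\nu,\Lambda_2)$ and $K_0$ are independent, and the rows of $K_0$ are independent $N_q(0,\Lambda_2)$. This is Bartlett's decomposition (Muirhead (1982), Theorem 3.2.10). It follows by regressing the last $q$ data columns on the first $m$, so it also holds for $n<p$.

For an $m\times q$ matrix $B$, let $V_B=\binom{I}{B'}$ and $\bar V_B=\binom{-B}{I}$. Then
$$S=V_{B_0}S_{11}V_{B_0}'+\operatorname{diag}(0,C_0),\qquad \bar V_{B_0}'S=(0,\ C_0).\tag{4}$$
Let $\tilde l$ list the eigenvalues of $S_{11}$ followed by those of $C_0$. It has law $Q$. Cauchy interlacing and Weyl's inequality give
$$l_i\ge\tilde l_i,\qquad l_j\le\tilde l_j.\tag{5}$$

Define
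$$e_1=\|\nu H-\Lambda_1^{-1}\|_2,\quad e_2=\|C_0/\nu-\Lambda_2\|_2,\quad \zeta=\lambda_{m+1}e_1+e_2/\lambda_m+e_1e_2,$$
and write $[Y]=(E|Y|^4)^{1/4}$.

**Lemma 1.** *If $\nu\ge20$, then*
$$[\operatorname{tr}H]\lesssim u_1/\nu,\quad [\|H\|_2]\lesssim w,\quad[\zeta]\lesssim\Delta,\quad[\|B_0\|_4^2]\lesssim\Delta/\sqrt\nu,$$
$$[\|H\|_2\operatorname{tr}C_0]+[\|C_0\|_2\operatorname{tr}H]\lesssim\sqrt\nu\,\Delta,\qquad[e_1\|C_0\|_2]\lesssim\nu\Delta.$$
*For every $\nu\ge1$ and $s>0$,*
$$E\min(1,s\operatorname{tr}H/u_1)\lesssim\begin{cases}s,&\nu\ge2,\\ s\log(2+1/s),&\nu=1.\end{cases}\tag{6}$$

**Proof.** Write $H=\Lambda_1^{-1/2}W^{-1}\Lambda_1^{-1/2}$ with $W\sim W_m(n,I)$. Principal submatrices of $W^{-1}=(W^{ab})$ of order $k$ are inverses of $W_k(\nu+k,I)$ matrices. The triangular decomposition for $k=1,2$ gives
$$W^{aa}\overset d=1/\chi^2_{\nu+1},\qquad W^{ab}\overset d=z/(\chi_{\nu+2}\,\chi^2_{\nu+1})\quad(a\ne b),\tag{7}$$
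where $z$ is standard normal and the factors are independent.

Let $\nu\ge20$. Every entry of $\nu W^{-1}-I$ has $L^4$ norm $\lesssim\nu^{-1/2}$, as does every entry of $\Lambda_2^{-1/2}C_0\Lambda_2^{-1/2}/\nu-I$. Minkowski's inequality, applied to the traces and to $e_1^2,e_2^2$, gives
$$[\operatorname{tr}H]\lesssim u_1/\nu,\quad[\operatorname{tr}C_0]\lesssim\nu v_1,\quad[e_1]\lesssim u_1/\sqrt\nu,\quad[e_2]\lesssim v_1/\sqrt\nu.$$
Hence $[\|H\|_2]\lesssim w$ and $[\|C_0\|_2]\lesssim\nu\sqrt{v_2}+\sqrt\nu v_1$. The bounds on $\zeta$ and on the three products follow from the independence of $H$ and $C_0$.

Given $H$, with eigenvalues $h_a$, the variable $\|B_0\|_4^4$ is distributed as $\sum_{a,b}h_ah_by_{ab}^2$, where $(y_{ab})=K_0K_0'$. Here $[y_{aa}]\lesssim v_1$, and $[y_{ab}]\lesssim\sqrt{v_2}$ for $a\ne b$. So the conditional $L^4$ norm of $\|B_0\|_4^2$ is $\lesssim v_1\|H\|_2+\sqrt{v_2}\operatorname{tr}H$. By (3), its unconditional norm is $\lesssim\Delta/\sqrt\nu$.

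For $\nu\ge2$, (6) follows from $E\operatorname{tr}H=u_1/(\nu-1)$. For $\nu=1$, the eigenvalues $x_1>\dots>x_m$ of $W$ have density proportional to $e^{-\sum x_a/2}\prod_{a<b}(x_a-x_b)$. Thus $mx_m\sim\chi^2_2$, and the differences $x_a-x_m$, $a<m$, are distributed as the spectrum of $W_{m-1}(m+2,I)$. It follows that $E\sum_{a<m}x_a^{-1}\le(m-1)/2$. Orthogonal invariance gives $E(\operatorname{tr}H\mid x)=u_1m^{-1}\sum x_a^{-1}$. By Jensen's inequality, the left side of (6) is at most $E\min(1,s/\chi_2^2)+s/2\lesssim s\log(2+1/s)$. ∎

The second decomposition represents an invariant subspace as a graph, as in Stewart (1973). Almost surely, the eigenspace of the $m$ largest eigenvalues is the column space of $V_B$ for a unique $B$. Its orthogonal complement is the column space of $\bar V_B$. Hence
$$S=V_BAV_B'+\bar V_BC\bar V_B'\tag{8}$$
for unique $A\succ0$ and $C\succeq0$. Put
$$R=(I+B'B)^{1/2},\qquad N=CR^2,\qquad D=\det(I+B'B).$$
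The $l_i$ are the eigenvalues of $A(I+BB')$. The $l_j$ are those of $N$, or equivalently of $M_2=RCR$.

For an arbitrary triple $(A,B,C)$ with $A\succ0$, $C\succeq0$, we take these descriptions as the definitions of $l_i,l_j$, and define $S,H,B_0,C_0$ through (8). Let
$$J=\mathbf 1\{l_m>l_{m+1}\}\prod_{i,j}(1-l_j/l_i).$$

**Lemma 2.** *Let $P_0$ be the law of $(A,B,C)$ and $Q_0$ the law of $(S_{11},B_0,C_0)$. Then*
$$\frac{dP_0}{dQ_0}(A,B,C)=L:=D^\nu J\operatorname{etr}\big(-\tfrac12\Lambda_1^{-1}BCB'\big).$$

**Proof.** Let $\mu_{k,r}$ be the image of Lebesgue measure on $r\times k$ matrices under $X\mapsto X'X$. The law $W_k(r,\Sigma)$ has density $(2\pi)^{-rk/2}(\det\Sigma)^{-r/2}\operatorname{etr}(-\Sigma^{-1}S/2)$ with respect to it. Congruence by $g$ multiplies $\mu_{k,r}$ by $|\det g|^r$. Under $\mu_{k,r}$, the nonzero eigenvalues have density proportional to
$$\prod_a x_a^{(|r-k|-1)/2}\prod_{a<b}(x_a-x_b);$$
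see Muirhead (1982), Corollary 3.2.19, applied to $XX'$ if $r<k$.

Divide this density for $(k,r)=(p,n)$ by those for $(m,n)$ and $(q,\nu)$. Both for $n\ge p$ and for $n<p$, the quotient is $J\prod_i l_i^{q/2}$. So $\mu_{p,n}$ is proportional to the image of
$$(\det M_1)^{q/2}J\,\mu_{m,n}(dM_1)\,\mu_{q,\nu}(dM_2)\,dU$$
under $U\operatorname{diag}(M_1,M_2)U'$, where $dU$ is Haar measure on $O(p)$.

By invariance under $O(m)\times O(q)$, we may replace $U$ by $(V_B(I+BB')^{-1/2},\ \bar V_BR^{-1})$. Here $B$, the graph coordinate of a uniform subspace, has the matrix Cauchy density, proportional to $D^{-p/2}$. Substitute $M_1=(I+BB')^{1/2}A(I+BB')^{1/2}$ and $M_2=RCR$. The total power of $D$ is $(q+n+\nu-p)/2=\nu$. Up to a factor depending only on $n,p,m$, the law $P_0$ is therefore
$$(\det\Lambda)^{-n/2}D^\nu J(\det A)^{q/2}\operatorname{etr}(-\Lambda^{-1}S/2)\,\mu_{m,n}(dA)\,dB\,\mu_{q,\nu}(dC),$$
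where
$$\operatorname{tr}\Lambda^{-1}S=\operatorname{tr}\Lambda_1^{-1}(A+BCB')+\operatorname{tr}\Lambda_2^{-1}(B'AB+C).$$
By Bartlett's decomposition, $Q_0$ has the same form without the factor $D^\nu J$ and the term $BCB'$. Thus $dP_0/dQ_0=\kappa L$, with $\kappa$ independent of $\Lambda$.

Now let $\Lambda_2\to0$ with $\Lambda_1$ fixed. Under either law, the triple converges in distribution to $(S_{11},0,0)$, so $L\to1$ in probability. Since $E_{Q_0}\kappa L=1$ and $E_{P_0}(\kappa L)^{-1}\le1$, Fatou's lemma gives $\kappa=1$. ∎

The next lemma links the two decompositions. Its last assertion is a bound of the type of Davis and Kahan (1970).

**Lemma 3.** *For every triple $(A,B,C)$,*
$$B-B_0=HBN,\qquad C_0=(I+B_0'B)N.\tag{9}$$
*If $\omega:=l_{m+1}\|H\|<1$, then $l_{m+1}/l_m\le\omega$, and $\|BR^{-1}\|_k\le\|B_0\|_k/(1-\omega)$ for $1\le k\le\infty$.*

**Proof.** We have $S\bar V_B=\bar V_BN$. Its upper block is the first identity. Multiplying on the left by $\bar V_{B_0}'$ and using (4) gives the second.

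If $\omega<1$, interlacing shows that $S$ has $m$ eigenvalues at least $1/\|H\|>l_{m+1}$. These must be the $l_i$, so $l_{m+1}/l_m\le\omega$. Finally, take norms in $BR^{-1}=B_0R^{-1}+H(BR^{-1})M_2$. ∎

### 2.3 Proof of the Upper Bound

We use the standard inequality $\mathrm{TV}^2\le1-a^2$, where $a$ is the Hellinger affinity. The affinity of $N(0,1)$ and $N(0,e^x)$ is $\cosh(x/2)^{-1/2}\ge e^{-x^2/16}$. Consequently, if $\Sigma^*$ has eigenvalues $\lambda_j^*$, listed in any order, then
$$\mathrm{TV}\big(\text{spectrum of }W_q(\nu,\Sigma^*),\,Q_2\big)\le\Big\{\nu\sum_j\log^2(\lambda_j^*/\lambda_j)\Big\}^{1/2}.\tag{10}$$
We also use repeatedly that the distance between two mixtures with the same mixing law is at most the mean conditional distance.

**The case $\nu<20$.** In this part let $(A,B,C)$ have law $Q_0$, and put $h=\operatorname{tr}A^{-1}$. We have $D\ge1$ and $J\ge1-\sum_{i,j}l_j/l_i$. If $\|B\|\le1$, this sum is at most $2h\operatorname{tr}C$. Hence, whatever the size of $B$,
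$$(1-L)_+\le\min\{1,\ \|B\|_2^2+(2h+u_1)\operatorname{tr}C\}.$$
Given $A$, the means of $\|B\|_2^2$ and $\operatorname{tr}C$ are $hv_1$ and $\nu v_1$. So
$$\mathrm{TV}(P_0,Q_0)=E(1-L)_+\lesssim\tau+E\min(1,hv_1).$$

It remains to compare $Q$ with the law of $(l_i),(l_j)$ under $Q_0$. Given $(A,B)$, we have $M_2\sim W_q(\nu,R\Lambda_2R)$. The ordered eigenvalues of $R\Lambda_2R$ satisfy $\lambda_j^*\ge\lambda_j$ and $\sum_j\log(\lambda_j^*/\lambda_j)=\log D\le\|B\|_2^2$. By (10), replacing $(l_j)$ by an independent draw from $Q_2$ costs $\lesssim E\min(1,hv_1)$.

The $l_i$ are the eigenvalues of $A+KK'$, where $K=A^{1/2}B$ is independent of $A$. Given $K$, the density of $A+KK'$ is at most $e^x$ times that of $A$, with $x=\operatorname{tr}(\Lambda_1^{-1}KK')/2$. This holds because the exponent $(\nu-1)/2$ of the determinant is nonnegative. The conditional distance is therefore at most $x$, whose mean is $\tau/2$.

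Altogether, $\mathrm{TV}(P,Q)\lesssim\tau+E\min(1,hv_1)$. Since $\tau\asymp\Delta$ here, (6) proves the upper bound for $\nu<20$.

**The case $\nu\ge20$.** We use the inequality of Brascamp and Lieb (1976, Theorem 4.1). If $\pi$ has density $e^{-\mathcal V}$ on an open convex set, with $\mathcal V$ of class $C^2$ and positive definite Hessian, then
$$\operatorname{Var}_\pi f\le E_\pi|\nabla f|^2,\qquad |\nabla f|^2:=(\nabla f)'(\operatorname{Hess}\mathcal V)^{-1}\nabla f,\tag{11}$$
for locally Lipschitz $f\in L^2(\pi)$. For the standard normal law this is the Euclidean norm. For $M\sim W_m(n,\Lambda_1)$ it is
$$|\nabla f|^2=\frac2{\nu-1}\sup\big\{\dot f^2:\ \|M^{-1/2}\dot MM^{-1/2}\|_2\le1\big\},\tag{12}$$
where a dot denotes the derivative in the symmetric direction $\dot M$.

The following lemma localizes the familiar device of applying (11) to the square root of a density.

**Lemma 4.** *Let $\mu=g\pi$ be a probability measure and let $0\le\chi\le1$ be locally Lipschitz. Suppose $g$ is smooth and positive near the support of $\chi$. Then*
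$$\mathrm{TV}(\mu,\pi)^2\le E_\mu\big\{1-\chi^2+2|\nabla\chi|^2+\tfrac12\chi^2|\nabla\log g|^2\big\}.$$

**Proof.** With $f=\chi\sqrt g$, we have
$$\mathrm{TV}^2\le1-(E_\pi\sqrt g)^2\le1-(E_\pi f)^2=1-E_\mu\chi^2+\operatorname{Var}_\pi f.$$
Apply (11) and the product rule. ∎

From now on $(A,B,C)$ has law $P_0$. Put $\varepsilon=\Delta/\delta$; we may assume $\varepsilon\le1$. Then
$$\nu\delta^2\ge1/4.\tag{13}$$
This is clear if $\rho\le1/2$, and otherwise follows from $\delta\ge\Delta\ge\rho/\sqrt\nu$.

Define
$$\mathcal G=\{\zeta\le\delta/4,\ \|B_0\|\le\delta/8\},\qquad\mathcal R=\{\omega\le\rho+\delta/2,\ \|B\|\le1/2\}.$$
Lemma 1, Markov's inequality and (13) give
$$\Pr(\mathcal G^c)\lesssim\Delta^2/\delta^2+\Delta^2/(\nu\delta^4)\lesssim\varepsilon^2.\tag{14}$$
By (5), $\omega\le\|H\|\|C_0\|\le\rho+\zeta$. Lemma 3 then gives $\|BR^{-1}\|\le1/6$ on $\mathcal G$, and further
$$\omega\le\rho+\delta/4,\qquad\|B\|\le1/4\qquad\text{on }\mathcal G,\tag{15}$$
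$$1-l_j/l_i\ge\delta/2,\qquad\|B\|_4\le3\|B_0\|_4/\delta\qquad\text{on }\mathcal R.\tag{16}$$
Let $\varphi$ equal $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$, and be linear in between. Let $P_1$ be the law of $(l_1,\dots,l_m)$.

**Lemma 5.** $\mathrm{TV}(P,P_1\otimes Q_2)\lesssim\varepsilon$.

**Proof.** Condition on $(A,B)$, which determines the $l_i$. Put
$$\Psi=\Lambda_2^{-1}+B'\Lambda_1^{-1}B,\qquad\Upsilon=\Psi^{-1/2}R.$$
By Lemma 2 we can write $M_2=\Upsilon'Z'Z\Upsilon$, where the $\nu\times q$ matrix $Z$ has conditional density $g\propto J$ with respect to the standard normal law. We first remove the factor $J$ and then correct the covariance matrix.

If $\|B\|\le1/2$, apply Lemma 4 with $\chi=\varphi((l_{m+1}/l_m-\rho)/\delta)$, which equals one on $\mathcal G$. Where $\chi>0$, the derivatives of $\chi$ and $\log J$ with respect to any $l_j$ are, in absolute value, $\lesssim\delta^{-1}\sum_i l_i^{-1}\le\delta^{-1}\operatorname{tr}H$. Lidskii's and Hölder's inequalities give
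$$\sum_j|\dot l_j|\le\|\dot M_2\|_1\le2\|Z\Upsilon\|_4\|\Upsilon\|_4\|\dot Z\|_2.$$
Here $\|Z\Upsilon\|_4^2=\|M_2\|_2\le\|C_0\|_2$ by (5). Also $\|\Upsilon\|_4^2\le\frac54\sqrt{v_2}$, because $\Psi^{-1}\preceq\Lambda_2$.

If $\|B\|>1/2$, bound the conditional distance by one. By (14), (15) and Lemma 1, the mean squared conditional distance of $Z$ from the standard normal law is
$$\lesssim\Pr(\mathcal G^c)+\delta^{-2}\sqrt{v_2}\,E\{(\operatorname{tr}H)^2\|C_0\|_2\}\lesssim\varepsilon^2.$$

It remains to compare the spectrum of $W_q(\nu,\Upsilon'\Upsilon)$ with $Q_2$. Work on $\mathcal G$, and put $X=B-\Lambda_1^{-1}B\Lambda_2$. By (9),
$$X=B_0+(HBC_0-\Lambda_1^{-1}B\Lambda_2)-HBB_0'BN.$$
The middle term has $4$-norm at most $\zeta\|B\|_4\le\|B_0\|_4$, and $\|H\|\|N\|\le\omega\|R\|\le2$. Therefore $\|X\|_4\lesssim\|B_0\|_4$.

For $0\le t\le1$, let $R_t=(I+tB'B)^{1/2}$ and
$$\Phi_t=R_t^{-2}(\Lambda_2^{-1}+tB'\Lambda_1^{-1}B)=(I-F_t)\Lambda_2^{-1},\qquad F_t=tR_t^{-2}B'X.$$
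Then $\|F_t\|\le2\|B\|^2\le1/2$ and $\partial_tF_t=R_t^{-4}B'X$. The matrix $R_t\Phi_tR_t^{-1}$ is symmetric and analytic in $t$. By Rellich's theorem it has analytic eigenvalues $\psi_j(t)$ and an analytic orthogonal eigenvector matrix $O_t$. Thus $U_t=R_t^{-1}O_t$ diagonalizes $\Phi_t$, and
$$\partial_t\log\psi_j=-\big(U_t^{-1}(\partial_tF_t)(I-F_t)^{-1}U_t\big)_{jj}.$$
This vector has Euclidean norm at most $3\|B'X\|_2\lesssim\|B_0\|_4^2/\delta$.

The numbers $1/\psi_j(0)$ and $1/\psi_j(1)$ are the eigenvalues of $\Lambda_2$ and $\Upsilon'\Upsilon$, respectively. Integrating in $t$ and using (10), we find that the mean conditional distance is
$$\lesssim\Pr(\mathcal G^c)+\sqrt\nu\,\delta^{-1}E\|B_0\|_4^2\lesssim\varepsilon.\qquad∎$$

**Lemma 6.** $\mathrm{TV}(P_1,Q_1)\lesssim\varepsilon$.

**Proof.** Put $K=A^{1/2}B$ and $M=A+KK'$. The eigenvalues of $M$ are the $l_i$, and $\det M=D\det A$. This time condition on $(K,C)$. Under $Q_0$, $A$ is independent of this pair. By Lemma 2, the conditional density of $M$ under $P_0$, relative to $W_m(n,\Lambda_1)$, is therefore
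$$g\propto\mathbf 1\{M\succ KK'\}\,D^{(\nu+1)/2}J\operatorname{etr}\big(-\tfrac12\Lambda_1^{-1}BCB'\big).$$

Take $\chi=\varphi((\omega-\rho)/\delta)\,\varphi(\|B\|)$ on $\{M\succ KK'\}$, and zero elsewhere. It equals one on $\mathcal G$ and is supported in $\mathcal R$. On $\mathcal R$ we have $A\succeq\frac45M$ and $l_m>l_{m+1}$, so Lemma 4 applies.

Work on $\mathcal R$, with a direction $\dot M=\dot A$ as in (12). Then $\sum_i(\dot l_i/l_i)^2\le1$, and $\eta=A^{-1/2}\dot AA^{-1/2}$ satisfies $\|\eta\|_2\le5/4$.

Since $B=A^{-1/2}K$, we have $\dot B=-\Gamma B$, where $\Gamma$ is $A^{-1/2}$ times the derivative of $A^{1/2}$. In a basis where $A=\operatorname{diag}(x_a)$,
$$\Gamma_{ab}=\eta_{ab}\frac{\sqrt{x_b}}{\sqrt{x_a}+\sqrt{x_b}},\qquad\text{so}\qquad\|\Gamma\|_2\le\|\eta\|_2.$$
The $l_j$ are the eigenvalues of $C+C^{1/2}K'A^{-1}KC^{1/2}$, whose derivative is $-C^{1/2}B'\eta BC^{1/2}$. As $\|C\|\le l_{m+1}\le\|C_0\|_2$, we get
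$$|\dot l_{m+1}|\lesssim l_{m+1},\qquad\sum_j|\dot l_j|\lesssim\|C_0\|_2\|B\|_4^2.\tag{17}$$

*The cutoff.* In $S_{11}=A+BCB'$, we have $\pm\dot A\preceq\|\eta\|S_{11}$. The derivative of $BCB'$ has norm $\lesssim l_{m+1}\le1/\|H\|$. So the logarithmic derivative of $\|H\|$ is bounded by an absolute constant, and (17) gives $|\dot\omega|\lesssim1$. Together with $\|\dot B\|\lesssim1$, this gives $|\dot\chi|\lesssim1/\delta$. Since $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$, (12)–(14) yield
$$E\{1-\chi^2+2|\nabla\chi|^2\}\lesssim\varepsilon^2.$$

*The factor $J$.* By (5), (16) and (17),
$$|\dot J/J|=\Big|\sum_{i,j}\frac{l_j\dot l_i/l_i-\dot l_j}{l_i-l_j}\Big|\lesssim\frac{\|H\|_2\operatorname{tr}C_0}{\delta}+\frac{\|B_0\|_4^2\|C_0\|_2\operatorname{tr}H}{\delta^3}.$$
By Lemma 1 and (13), the right side has $L^2$ norm $\lesssim\sqrt\nu\,\varepsilon+\varepsilon^2/\delta\lesssim\sqrt\nu\,\varepsilon$.

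*The other factors of $g$.* Their logarithmic derivative is $\operatorname{tr}G'\dot B$, where
$$G=(\nu+1)BR^{-2}-\Lambda_1^{-1}BC=(\nu+1)B_0R^{-2}+\{(\nu+1)H-\Lambda_1^{-1}\}BC.$$
The second equality comes from (9). This cancellation saves one power of $\delta$. Indeed,
$$|\operatorname{tr}G'\dot B|\le\|G\|_4\|\Gamma\|_2\|B\|_4\lesssim\frac{\nu\|B_0\|_4^2}{\delta}+\frac{(e_1+\operatorname{tr}H)\|C_0\|_2\|B_0\|_4^2}{\delta^2}.$$
By Lemma 1, the right side has $L^2$ norm $\lesssim\sqrt\nu(\varepsilon+\varepsilon^2)$.

These bounds are uniform in the direction, so (12) gives $E\chi^2|\nabla\log g|^2\lesssim\varepsilon^2$. Apply Lemma 4 and average over $(K,C)$. ∎

Lemmas 5 and 6 and the triangle inequality complete the proof of the upper bound.

**Remark.** The logarithm for $\nu=1$ cannot be omitted. Let $n=p=2$ and $\Lambda=\operatorname{diag}(1,\tau)$. Integrating out the eigenvector angle gives, for $l_1>l_2$,
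$$\frac{dP}{dQ}=\sqrt{\frac{1-l_2/l_1}{1-\tau}}\;\sqrt{2\pi x}\,e^{-x}I_0(x),\qquad x=\frac{(1-\tau)(l_1-l_2)}{4\tau}.$$
The Bessel function $I_0$ satisfies $\sqrt{2\pi x}\,e^{-x}I_0(x)=1+1/(8x)+O(x^{-2})$. As $\tau\to0$, the ratio is thus $1+(\tau-l_2)/(2l_1)+O(\tau)$ on $\{2\tau\le l_2\le3\tau,\ \sqrt\tau\le l_1\le1\}$. Integration over this set gives $\mathrm{TV}(P,Q)\gtrsim\tau\log(1/\tau)$.

### 2.4 Proof of the Lower Bound

Write $Y\lesssim_Py$ if, for each $\gamma>0$, there is a constant $k$ depending only on $\gamma$ such that $\Pr(Y>ky)\le\gamma$. Define $\gtrsim_P$ analogously. If $Y_a\ge0$ and $Y_a\gtrsim_P1$ uniformly in $a$, then for any weights $b_a\ge0$,
$$\sum b_aY_a\gtrsim_P\sum b_a.\tag{18}$$
No independence is needed. If $\Pr(Y_a<c)\le\gamma$ for all $a$, then by Markov's inequality the indices with $Y_a<c$ carry more than half the weight with probability at most $2\gamma$.

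**Lemma 7.** *Suppose that $T\le\tilde T$ almost surely, or $T\ge\tilde T$ almost surely. Suppose also that $|\tilde T-x_0|\lesssim_P\sigma$ for a number $x_0$, and that $\Pr(|T-\tilde T|\ge a\sigma)\ge1/2$. Then*
$$\sup_x|\Pr(T\le x)-\Pr(\tilde T\le x)|\gtrsim\min(1,a).$$

**Proof.** Choose an absolute $k$ with $\Pr(|\tilde T-x_0|\le k\sigma)\ge3/4$. Project both variables onto the interval with center $x_0$ and radius $(k+1)\sigma$. The means of the projections differ by at least $\sigma\min(1,a)/4$. They differ by at most $2(k+1)\sigma$ times the supremum. ∎

We apply the lemma to statistics of $l$ and $\tilde l$, which are ordered by (5). First note that
$$\|B_0\|^2\lesssim_P\Delta.\tag{19}$$
For $\nu\ge20$ this follows from Lemma 1. For $\nu<20$ it follows from (6) and $E(\|B_0\|_2^2\mid H)=v_1\operatorname{tr}H$.

*The first block.* Let $T=\sum_il_i^{-1}$ and $\tilde T=\operatorname{tr}H$. By (4), $S\succeq V_{B_0}S_{11}V_{B_0}'$, so $T\le\operatorname{tr}H(I+B_0B_0')^{-1}$. Hence
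$$\tilde T-T\ge\frac{\operatorname{tr}HB_0B_0'}{1+\|B_0\|^2}.$$
Given $H$, the numerator is a weighted sum of $\chi_1^2$ variables with total weight $v_1\operatorname{tr}H^2$. By (7) and (18),
$$\operatorname{tr}H^2\gtrsim_Pu_2/\nu^2+(u_1^2-u_2)/\nu^3\gtrsim w^2.$$
So (18) and (19) give $\tilde T-T\gtrsim_Pv_1w^2/(1+\Delta)$.

We may take $\sigma=w/\sqrt\nu$ in Lemma 7. For $\nu\ge20$, (11) and (12) give $\operatorname{Var}\tilde T\le2E\|H\|_2^2/(\nu-1)\lesssim\sigma^2$. For $\nu<20$, (6) gives $\tilde T\lesssim_Pu_1\lesssim\sigma$. Therefore
$$\mathrm{TV}(P,Q)\gtrsim\frac{\sqrt\nu\,v_1w}{1+\Delta}.\tag{20}$$

*The second block.* Let $T=\sum_jl_j$ and $\tilde T=\operatorname{tr}C_0$, whose variance is $2\nu v_2$. Ky Fan's minimum principle, applied to the column space of $\bar V_{B_0}$, gives $T\le\operatorname{tr}C_0(I+B_0'B_0)^{-1}$. Hence
$$\tilde T-T\ge\frac{\operatorname{tr}C_0B_0'B_0}{1+\|B_0\|^2}.$$
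Given $(H,C_0)$, the numerator is a weighted sum of $\chi_1^2$ variables with total weight $\operatorname{tr}H\cdot\operatorname{tr}\Lambda_2C_0$. By (18) this weight is $\gtrsim_P(u_1/\nu)(\nu v_2)$. Lemma 7 with $\sigma=\sqrt{\nu v_2}$ gives
$$\mathrm{TV}(P,Q)\gtrsim\frac{u_1\sqrt{v_2/\nu}}{1+\Delta}.\tag{21}$$
By (3), the bounds (20) and (21) together give $\mathrm{TV}(P,Q)\gtrsim\min(1,\Delta)$.

*The factor $1/\delta_*$.* It remains to treat $\delta_*+\Delta\le c_0$, for a small absolute constant $c_0\le1/2$. Scale so that $\lambda_1=1$. All population eigenvalues then lie in $[1/2,1]$, and $mq\le2\nu\Delta\le\nu$. Consequently
$$n\asymp\nu,\qquad\Delta\asymp\frac{mq}{\sqrt{n\min(m,q)}}\gtrsim\frac p{\sqrt n}.$$
Since $E\|S-n\Lambda\|_2^2\le2np^2$, we have $l_1-l_p\lesssim_Pn(\delta_*+\Delta)$. By (18), $\|S_{12}\|_2^2=\operatorname{tr}S_{11}K_0K_0'\gtrsim_Pnmq$.

Let $S^+$ and $S^-$ be the positive and negative parts of $S-l_mI$. Then
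$$Y:=\sum_il_i-\operatorname{tr}S_{11}=\operatorname{tr}S^+_{22}+\operatorname{tr}S^-_{11}.$$
Moreover $\|S^+_{12}\|_2^2\le\|S^+\|\operatorname{tr}S^+_{22}$ and $\|S^-_{12}\|_2^2\le\|S^-\|\operatorname{tr}S^-_{11}$. The Cauchy–Schwarz inequality gives
$$Y\ge\frac{\|S_{12}\|_2^2}{l_1-l_p}\gtrsim_P\frac{mq}{\delta_*+\Delta}.$$

If $m\le q$, apply Lemma 7 to $\sum_il_i$ and $\operatorname{tr}S_{11}$, with $\sigma=\sqrt{nm}$.

If $q<m$, apply it to $\sum_jl_j$ and $\operatorname{tr}C_0$, with $\sigma=\sqrt{nq}$. Here $\operatorname{tr}C_0-\sum_jl_j=Y-\|K_0\|_2^2$ and $E\|K_0\|_2^2\le mq$. For small enough $c_0$, this difference is still $\gtrsim mq/(\delta_*+\Delta)$ with probability at least $1/2$.

In both cases
$$\mathrm{TV}(P,Q)\gtrsim\frac{\Delta}{\delta_*+\Delta}\asymp\min(1,\Delta/\delta_*).$$
This completes the proof of Theorem 1. ∎

## 3 Accuracy of Inference on Population Eigenvalues

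A total variation bound controls every procedure based on the sample eigenvalues. We consider two procedures proposed by Sheena and Takemura (2007c).

### 3.1 Confidence Intervals for the Extreme Eigenvalues

Their one-sided intervals treat $l_1/\lambda_1$ as $\chi_n^2$ and $l_p/\lambda_p$ as $\chi^2_{n-p+1}$. The largest coverage errors over all confidence levels are
$$\mathcal E_1=\sup_x|\Pr(l_1/\lambda_1\le x)-\Pr(\chi_n^2\le x)|,$$
$$\mathcal E_p=\sup_x|\Pr(l_p/\lambda_p\le x)-\Pr(\chi^2_{n-p+1}\le x)|.$$
Put
$$r_1=\frac1{\sqrt n}\sum_{a>1}\frac{\lambda_a}{\lambda_1},\qquad r_p=\frac1{\sqrt{n-p+1}}\sum_{a<p}\frac{\lambda_p}{\lambda_a}.$$

**Theorem 2.** *If $n\ge3$ and $\lambda_1>\lambda_2$, then*
$$\min(1,r_1)\lesssim\mathcal E_1\lesssim\frac{r_1}{1-\lambda_2/\lambda_1}.$$
*If $n\ge p+1$ and $\lambda_{p-1}>\lambda_p$, then*
$$\min(1,r_p)\lesssim\mathcal E_p\lesssim\frac{r_p}{1-\lambda_p/\lambda_{p-1}}.$$

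**Proof.** For $m=1$ we have $\Delta\asymp\sqrt\nu\,v_1w\asymp r_1$. For $m=p-1$ we have $\Delta\asymp u_1\sqrt{v_2/\nu}=r_p$. Theorem 1 gives the upper bounds. The statistics used for (20) and (21) are, in these two cases, $1/l_1$ and $l_p$. Lemma 7 bounds the difference of their distribution functions from below, which gives the lower bounds. ∎

### 3.2 Tests for Equality of the Smallest Eigenvalues

Consider the hypothesis $\lambda_m>\lambda_{m+1}=\dots=\lambda_p=\sigma^2$, with $\nu\ge2$. Take any scale-invariant test based on $l_{m+1},\dots,l_p$, and calibrate it under $W_q(\nu,I)$. For the likelihood ratio statistic, this is the proposal of Sheena and Takemura (2007c); see also Schott (2012). By Theorem 1, the rejection probability differs from the nominal level by at most an absolute constant times
$$\frac{\sigma^2}{1-\sigma^2/\lambda_m}\Big(\frac{q\sqrt{u_2}+u_1\sqrt q}{\sqrt\nu}+\frac{qu_1}{\nu}\Big).$$
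This bound holds for all such tests simultaneously. An individual test may have a smaller error.

The simulations of Sheena and Takemura (2007c) use $p=3$, $m=1$ and $\Lambda=\operatorname{diag}(1,\beta,\beta)$. For $\beta<1$ and $n\ge3$, Corollary 1 gives
$$\mathrm{TV}(P,Q)\asymp\min\Big\{1,\ \frac{\beta}{(1-\beta)\sqrt n}\Big\}.$$
Thus either strong dispersion or a large sample is enough to make the approximation accurate, in agreement with their tables.
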